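\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bla}{{\boldsymbol{\lambda}}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\allowdisplaybreaks

\title{Bounded Delays Suffice for Best Arm Identification in Restless Bandits, Regardless of Mixing Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotically optimal best arm identification with $K$ restless Markov arms has been studied under a constraint that no arm remains unobserved for more than $R$ slots. Karthik, Tan, Mukherjee and Tajer asked whether the optimal rate $T_R^\star$ under this constraint converges to the unconstrained rate $T^\star$. We prove that it does, and that the convergence is \emph{uniform over all problem instances}. The worst-case ratio $T_R^\star/T^\star$, taken over all finite state spaces and all mixing times, tends to one if and only if $R/K\to\infty$. For fixed $K$, the worst-case loss has exact order $1/R$. A learner can therefore choose $R$ from $K$ alone and be nearly optimal among all policies on every instance. The proof rests on a simulation theorem. If a fraction $\varepsilon$ of the slots is taken away from any adaptive rule for sampling independent Markov chains, another rule can reproduce all but a fraction $O((\log\log(1/\varepsilon))^2/\log(1/\varepsilon))$ of its pulls and observations, in the same slots. The implied constant is absolute, and this rate of simulation cannot be improved. With hidden Markov observations, no uniform bound on the loss of information is possible.
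\end{abstract}

\section{\sc Introduction}

In fixed-confidence best arm identification (BAI), a learner samples $K$ arms until it can name the one with the largest mean, with error probability at most $\delta$. For independent observations, the optimal expected number of samples is asymptotic to $\log(1/\delta)$ divided by a max-min information rate, in which the maximum is over the proportions of samples given to the arms \cite{chernoff,gk}.

When the arms are restless Markov chains, the information in a sample also depends on how long ago the arm was last observed and on what was seen then. The maximum becomes a control problem with infinitely many states. Karthik, Reddy and Tan \cite{krt} and Karthik, Tan, Mukherjee and Tajer \cite{ktmt} make it finite by capping the time between two pulls of any arm. Their rates describe the original problem only to the extent that the cap is harmless. This paper determines when it is.

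\subsection{\sc Problem Description}

Each arm is an ergodic Markov chain with an unknown transition probability matrix (TPM). All arms move in every slot, and the learner sees the state of the one arm that it pulls. The \emph{delay} of an arm is the time since its last pull. Let $T_R^\star$ be the optimal information rate when delays may not exceed $R$, and let $T^\star$ be the rate without this constraint. Both \cite{krt} and \cite{ktmt} leave open whether $T_R^\star\to T^\star$.

Convergence on each instance would not tell the learner which $R$ to use. The cap is chosen before the TPMs are known, and one might expect that it has to exceed the mixing times, which may be arbitrarily large. We therefore ask whether a single cap works for all instances at once, and how large it must be.

\subsection{\sc Key Analytical Challenges}

\textbf{Forced pulls disturb a feedback loop.} A good rule reacts to the states that it sees, and ignoring them can cost a factor of order $K$ (Remark~\ref{rem:feedback}). One forced pull can thus change every later decision. The usual remedy is to wait for the chains to forget the disturbance, which takes a mixing time.

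\textbf{There may be no spare slot.} A missed observation can be reconstructed from any later observation of the same arm. However, the later pull displaces another one, which must be reconstructed in turn. The learner can stay one step behind forever. It then learns what the original rule would have done, but never in time to do it.

\subsection{\sc Our Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{The threshold for the cap.} Let $\mathcal L(K,R)$ be the supremum of $1-T_R^\star/T^\star$ over all models and instances with $K$ arms. Theorem~\ref{thm:main} shows that, for an absolute constant $C$,
\[
\frac{K}{4R}\ \le\ \mathcal L(K,R)\ \le\ 2\min\left\{C\,\frac{(\log\log(16R/K))^2}{\log(16R/K)},\ (K+1)!\,\frac KR\right\}.
\]
Thus the loss vanishes uniformly exactly when $R/K\to\infty$, and it is $\Theta(1/R)$ for fixed $K$. In particular, the question in \cite{ktmt} has a positive answer.

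\item \textbf{A simulation theorem with a sharp rate.} Any sampling rule can be reproduced, apart from a small fraction of its pulls, when a sparse stationary set of slots is overridden (Theorem~\ref{thm:sim}). The error is bounded independently of the chains and of their number. Proposition~\ref{prop:sharp} shows that this bound has the optimal order. The theorem also applies to trembling hands and to reward maximization.

\item \textbf{One policy for all instances.} For any family of ergodic TPMs with a common support, and any cap $2K\le R\le\infty$, we give a policy that attains $T_R^\star$ on every instance (Proposition~\ref{prop:upper}). With $R$ a large enough constant multiple of $K$, it is asymptotically within any prescribed factor greater than one of the best unconstrained policy.

\item \textbf{Observed states are essential.} With four hidden states and bounded mixing times, any given cap can destroy almost all the information (Proposition~\ref{prop:hidden}).
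\end{enumerate}

\subsection{\sc Overview of Prior Studies}

\textbf{Prior works on pure exploration in Markov bandits.} Moulos \cite{moulos} treats rested arms in an exponential family of TPMs. The cap was introduced in \cite{krt}, for TPMs known up to a permutation, and the limit $T_R^\star\to T^\star$ is proved there for independent observations. The paper \cite{ktmt} studies the capped problem for unknown TPMs in an exponential family. Karthik and Sundaresan \cite{ks} instead assume that each pull is replaced by a random one with a small probability. More recently, Zhou, Tan and Zhang \cite{ztz} give bounds for a restless network model that depend on temporal correlations, and Sethi et al.\ \cite{sethi} give optimal sequential tests for a single fully observed chain. We know of no earlier comparison of capped and uncapped rates that is uniform over Markov instances.

\textbf{Related works on planning.} Ortner et al.\ \cite{ortner} obtain a finite model by aggregating delays beyond a mixing time. Guha, Munagala and Shi \cite{gms} give a constant-factor approximation for two-state arms. Letting real arms follow a simulated system is the idea behind Follow-the-Virtual-Advice \cite{hong}. There, real and simulated arms come back together under an assumption on their dynamics. Here the scheduler must bring them together without help from the dynamics.

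\textbf{Borrowed tools.} Our scheduler uses the phase argument for least-recently-used paging of Sleator and Tarjan \cite{st}. The identification policy combines Chernoff's estimate-and-optimize design \cite{chernoff} with a plug-in likelihood ratio, as in universal inference \cite{wrb}.

\subsection{\sc Paper Organisation}

Section~\ref{sec:prelim} defines the model. Section~\ref{sec:game} isolates the scheduling game behind the main result. Section~\ref{sec:lower} gives lower bounds and Section~\ref{sec:policy} describes the policy. The main theorems are in Section~\ref{sec:results}, and their limits are examined in Section~\ref{sec:limits}. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{\sc Preliminaries}\label{sec:prelim}

\subsection{\sc Restless Bandit Model}

A \emph{model} consists of a finite set $\cS$, a function $f:\cS\to\mathbb R$, and a family $\{P_\theta:\theta\in\Theta\}$ of irreducible aperiodic TPMs on $\cS$ that have the same zero entries. The family need not be compact or parametric. The exponential families of \cite{ktmt} are examples, as is the set of all positive TPMs.

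An \emph{instance} is a vector $\bth\in\Theta^K$, with $K\ge2$. Under $\PP_\bth$, the arms $(X_t^a)_{t\ge1}$, $a\in[K]$, are independent stationary chains with TPMs $P_{\theta_a}$. Let $\eta_\theta$ be the stationary mean of $f$ under $P_\theta$, and put
\[
\Alt(a)\coloneqq\{\bla\in\Theta^K:\ \eta_{\lambda_b}>\eta_{\lambda_a}\text{ for some }b\}.
\]
The true instance $\bth$ is assumed to have a unique best arm $a^\star$. We write $\Alt(\bth)=\Alt(a^\star)$.

\subsection{\sc Sampling Rules and the Cap}

In slot $t$, a \emph{sampling rule} chooses an arm $A_t$ from its past observations and an independent random seed. It then observes $\bar X_t=X_t^{A_t}$. Its \emph{run} is the sequence $(A_t,\bar X_t)_{t\ge1}$.

A \emph{sweep} consists of $K$ consecutive pulls of distinct arms. For $K\le R<\infty$, a rule is \emph{$R$-capped} if it opens with a sweep and pulls every arm in any $R$ consecutive slots. This is the $R$-max-delay constraint of \cite{ktmt}. Every rule is $\infty$-capped.

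A \emph{policy} adds a stopping time $\tau$ and a recommendation $\widehat a$. Let $\Pi_R(\delta)$ be the set of $R$-capped policies such that $\PP_\bla(\tau<\infty,\ \bla\in\Alt(\widehat a))\le\delta$ for all $\bla\in\Theta^K$.

\subsection{\sc Information Rates}

Suppose that arm $a$ is pulled at delay $d$, having last been seen in state $i$. This pull carries information
\[
D_a^\bla(d,i)\coloneqq\KL\big(P_{\theta_a}^d(\cdot\mid i)\,\big\|\,P_{\lambda_a}^d(\cdot\mid i)\big)
\]
against $\bla$. Let $I_n^\pi(\bla)$ be the $\PP_\bth$-expectation of the sum of these terms over the first $n$ pulls of a rule $\pi$. The first pull of each arm counts as zero. Define
\begin{equation}\label{eq:T}
T_R^\star(\bth)\coloneqq\liminf_{n\to\infty}\ \frac1n\ \sup_{\pi\ R\text{-capped}}\ \inf_{\bla\in\Alt(\bth)}I_n^\pi(\bla),\qquad T^\star(\bth)\coloneqq T^\star_\infty(\bth).
\end{equation}
These rates are positive and finite for $R\ge2K$; see Appendix~\ref{app:operational}.

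\begin{remark}
For finite $R>K$, \eqref{eq:T} is the constant of \cite{ktmt}. That constant is $\sup_\nu\inf_\bla\sum\nu(\mathbf d,\mathbf i,a)D_a^\bla(d_a,i_a)$, where $\nu$ ranges over the flow-conserving distributions on delays, last observed states and permitted pulls. Limit points of the expected visit frequencies of capped rules conserve flow \cite[Lemma~3.4]{ktmt}, so \eqref{eq:T} is at most this constant. Conversely, the uniform capped rule induces an irreducible chain \cite[Lemma~3.3]{ktmt}. Mix $\nu$ with its stationary law, using weights $1-\epsilon$ and $\epsilon$. The mixture is the stationary law of an irreducible rule, whose frequencies eventually dominate $(1-2\epsilon)\nu$.
\end{remark}

\begin{remark}[Feedback matters]\label{rem:feedback}
Let the state be $(z,y)\in\{0,1\}^2$, with $f(z,y)=y$. In each slot, $z$ is redrawn from $\mathrm{Ber}(1/K)$ with probability $1/K$. Then $y$ is drawn from $\mathrm{Ber}(\theta)$ if $z=1$, and from $\mathrm{Ber}(1/2)$ otherwise. Take $\Theta=\{\frac14,\frac12,\frac34\}$ and $\bth=(\frac12,\frac14,\dots,\frac14)$. Only pulls with $z=1$ are informative. A rule that ignores its observations gives some suboptimal arm such pulls at rate $O(K^{-2})$. Alternating a sweep with $K$ pulls of an arm found with $z=1$ gives every arm such pulls at rate $\Omega(K^{-1})$.
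\end{remark}

\section{\sc Outages, Backlogs, and a Catch-Up Game}\label{sec:game}

An \emph{outage process of density $\varepsilon\in(0,1]$} is a stationary random set $O\subset\mathbb Z$ with $\PP(t\in O)=\varepsilon$, together with a prescribed arm for each $t\in O$. It is independent of the chains. A rule \emph{obeys} it if it pulls the prescribed arm in every slot of $O$. The rule may learn of an outage only after it has happened.

\subsection{\sc Late Observations}

\begin{lemma}\label{lem:bridge}
Fix $\bth$, and consider a rule to which a pull of arm $a$ in slot $t$ reveals all of $X_1^a,\dots,X_t^a$. There is an ordinary sampling rule, depending on $\bth$, whose run has the same law under $\PP_\bth$. If the first rule obeys an outage process, so does the second.
\end{lemma}

Thus a late pull is as good as a timely one for deciding what to do next. It need not be as good for gathering evidence, so we still have to make most pulls on time.

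\subsection{\sc The Game}

Fix a sequence of \emph{requests} $\alpha_1,\alpha_2,\ldots\in[K]$. These will be the pulls of the rule that we wish to reproduce. A \emph{scheduler} first chooses a random set $Z\subset[K]$ of \emph{phantom} arms, whose observations it will generate itself. It then chooses a pull in each slot outside $O$.

In slot $t$, a request $s<t$ is \emph{settled} if $\alpha_s\in Z$, or if the scheduler pulled $\alpha_s$ in some slot of $[s,t-1]\setminus O$. The \emph{front} $v_t$ is the least unsettled $s<t$, or $t$ if there is none. The \emph{backlog} is $b_t=t-v_t$. In slot $t$, the scheduler knows only the requests $\alpha_1,\dots,\alpha_{v_t}$, because later ones may depend on an observation that it lacks. Slot $t$ is a \emph{hit} if $t\notin O$, the scheduler pulls $\alpha_t$, and $\alpha_t\notin Z$. Put
\[
\varphi(\varepsilon)\coloneqq\frac{(\log\log(16/\varepsilon))^2}{\log(16/\varepsilon)},\qquad
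\Psi(\varepsilon,K)\coloneqq\min\{C\varphi(\varepsilon),\ (K+1)!\,\varepsilon\}.
\]

\begin{proposition}\label{prop:game}
There is an absolute constant $C$ with the following property. For all $K$ and $\varepsilon$, some randomized scheduler satisfies
\[
\PP(\text{slot $t$ is not a hit})\le\Psi(\varepsilon,K)
\]
for every fixed request sequence, every outage process of density $\varepsilon$, and every $t$.
\end{proposition}

\subsection{\sc The Scheduler}\label{sec:scheduler}

The bound $C\varphi(\varepsilon)$ is attained as follows. Let $m$ be the largest integer with $m^{2m}\le1/\varepsilon$. By enlarging $C$, we may assume that $m$ exceeds any given absolute constant. Put
\[
\rho=\frac{80\log m}{m},\qquad L=4m^3.
\]
The \emph{cache} $\mathcal C(v)$ is the set of the $m$ most recently requested distinct arms in $\alpha_1,\dots,\alpha_{v-1}$, or all of these arms if there are fewer than $m$.
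\begin{enumerate}[leftmargin=*]
\item Each arm is made a phantom independently with probability $\rho$.
\item If $1\le b_t\le m$, the cache $\mathcal C(v_t)$ is nonempty, and no guess is in progress, then a \emph{guess} begins with probability $1/L$. A guess pulls the arms of $\mathcal C(v_t)$ once each, in uniformly random order. It is abandoned at an outage, or as soon as the backlog is zero.
\item Every other slot outside $O$ is \emph{greedy}: the scheduler pulls $\alpha_{v_t}$.
\end{enumerate}
If many different arms are being requested, some are phantoms, and each of their requests frees a slot. If few arms are being requested, they lie in the cache, and a guess has a chance of at least $1/m!$ of clearing the whole backlog. Neither mechanism depends on $K$.

\section{\sc Lower Bounds}\label{sec:lower}

The first bound concerns the stopping time and includes unconstrained policies.

\begin{proposition}\label{prop:lower}
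For $2K\le R\le\infty$,
\[
\liminf_{\delta\downarrow0}\ \inf_{\Pi_R(\delta)}\frac{\EE_\bth[\tau]}{\log(1/\delta)}\ge\frac1{T_R^\star(\bth)}.
\]
\end{proposition}

The second shows that a loss of order $K/R$ occurs even when the arms mix in a few steps.

\begin{proposition}\label{prop:loss}
Take the exponential family of \cite{ktmt} with $\cS=\{-1,1\}$, $f(i)=i$, a generator with diagonal entries $1/4$, and $\Theta=[-c,c]$. For every finite $R\ge K$ and all sufficiently small $c>0$, every instance with a unique best arm satisfies
\[
T_R^\star(\bth)\le\Big(1-\frac K{4R}\Big)T^\star(\bth).
\]
\end{proposition}

\section{\sc Achievability: A Policy for Every Cap}\label{sec:policy}

Fix $2K\le R\le\infty$. The policy of \cite{ktmt} is designed for exponential families and finite $R$. It also uses sample means of $f$, which need not converge to the stationary means when the pulls depend on the observed states. We use a different construction.

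\subsection{\sc Plans and Trials}

A \emph{plan} of length $\ell\ge K$ is a deterministic $R$-capped rule for $\ell$ slots. The plans form a finite set $\mathcal P_\ell$, and a randomized rule is a distribution on this set. For a plan $\sigma$ and an outcome $x\in\cS^\ell$, let $g_\bla(\sigma,x)$ be the product of the transition probabilities $P_{\lambda_a}^d(j\mid i)$ over all pairs of consecutive observations of the same arm.

A \emph{pause of order $r$} consists of $r$ sweeps, each in decreasing order of delay. A \emph{trial} of $\sigma\in\mathcal P_\ell$ is a pause of order $\lceil\sqrt\ell\rceil$ followed by an execution of $\sigma$.

\subsection{\sc Arms Selection Rule}

The policy works in epochs $k=1,2,\dots$. Epoch $k$ uses the largest $\ell\ge K$ with $(\ell^2|\mathcal P_\ell||\cS|^\ell)^2\le k$, or $\ell=K$ if there is none.
\begin{enumerate}[leftmargin=*]
\item Run $k$ trials of each $\sigma\in\mathcal P_\ell$, and let $\widehat p_\sigma$ be the empirical law of the outcomes. Define
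\[
q_\sigma(x)=\tfrac12\widehat p_\sigma(x)+\tfrac12|\cS|^{-\ell},\qquad
s_\bla(\sigma,x)=\log\frac{q_\sigma(x)}{\max\{g_\bla(\sigma,x),2^{-\ell^2}\}}.
\]
\item Choose an arm $a$ and a distribution $w$ on $\mathcal P_\ell$ that maximize, to within $1$,
\[
\inf_{\bla\in\Alt(a)}\widehat G(w,\bla),\qquad \widehat G(w,\bla)\coloneqq\sum_{\sigma,x}w(\sigma)\,\widehat p_\sigma(x)\,s_\bla(\sigma,x).
\]
\item Run $k^2$ trials with plans drawn independently from $w$. Let $S_k(\bla)$ be the sum of their \emph{scores} $s_\bla$.
\end{enumerate}

\subsection{\sc Stopping Rule and Recommendation Rule}

The policy stops after the first epoch $j$ for which some arm $a$ satisfies
\[
\inf_{\bla\in\Alt(a)}\ \sum_{k\le j}S_k(\bla)\ge\log(1/\delta),
\]
and it recommends such an arm.

\section{\sc Theoretical Guarantees}\label{sec:results}

\subsection{\sc The Simulation Theorem}

\begin{theorem}\label{thm:sim}
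Fix an instance $\bth$, a sampling rule $\pi$, and an outage process of density $\varepsilon$. There is a rule $\pi'$ that obeys the outages and has the following properties, where $\Psi=\Psi(\varepsilon,K)$.
\begin{enumerate}
\item The runs of $\pi$ and $\pi'$ under $\PP_\bth$ can be coupled so that, for every $t$,
\[
\PP\big((A'_t,\bar X'_t)\ne(A_t,\bar X_t)\ \big|\ \text{the entire run of }\pi\big)\le\Psi.
\]
\item For every $n$ and every $\bla\in\Theta^K$, we have $I_n^{\pi'}(\bla)\ge(1-2\Psi)\,I_n^\pi(\bla)$.
\end{enumerate}
\end{theorem}

The conditioning in part~1 is important. It ensures that the lost pulls are not concentrated on rare and highly informative states.

\begin{remark}
Independent outages with uniformly random prescribed arms give a trembling hand as in \cite{ks}. Part~2 shows that its cost vanishes with the probability of a tremble, uniformly over instances and over $K$. Part~1 shows that $\pi'$ retains a fraction $1-\Psi$ of the expectation of any nonnegative reward $r(A_t,\bar X_t)$, in every slot.
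\end{remark}

\subsection{\sc The Price of the Cap}

A sweep every $R$ slots, with a uniformly random phase, is an outage process of density $K/R$. This leads to our main result.

\begin{theorem}\label{thm:main}
For every model, every instance $\bth$ with a unique best arm, and every finite $R\ge K$,
\begin{equation}\label{eq:main}
\big(1-2\Psi(K/R,K)\big)\,T^\star(\bth)\ \le\ T_R^\star(\bth)\ \le\ T^\star(\bth).
\end{equation}
The worst-case loss satisfies $K/(4R)\le\mathcal L(K,R)\le2\Psi(K/R,K)$. Hence, along any sequence of pairs $(K,R)$, it tends to zero if and only if $R/K\to\infty$. For fixed $K$ it is $\Theta(1/R)$.
\end{theorem}

The rule $\pi'$ uses $\bth$. The next result shows that the learner does not need this knowledge.

\begin{proposition}\label{prop:upper}
For $2K\le R\le\infty$, the policy of Section~\ref{sec:policy} belongs to $\Pi_R(\delta)$. On every instance with a unique best arm, its stopping time $\tau_R$ has finite mean and satisfies
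\[
\limsup_{\delta\downarrow0}\frac{\EE_\bth[\tau_R]}{\log(1/\delta)}\le\frac1{T_R^\star(\bth)}.
\]
\end{proposition}

Combining Propositions~\ref{prop:lower} and~\ref{prop:upper} with Theorem~\ref{thm:main}, we find that for every $\epsilon>0$ there is a number $c(\epsilon)$, depending on nothing else, such that
\[
R\ge c(\epsilon)K\quad\Longrightarrow\quad
\lim_{\delta\downarrow0}\frac{\EE_\bth[\tau_R]}{\inf_{\Pi_\infty(\delta)}\EE_\bth[\tau]}\le1+\epsilon
\quad\text{for every model and instance.}
\]

\section{\sc Limits of the Simulation Theorem}\label{sec:limits}

The slowly decaying function $\varphi$ is the true worst-case order of the simulation error.

\begin{proposition}\label{prop:sharp}
There is an absolute constant $c>0$ such that, for every sufficiently large $R$, there are $K\le(\log R)^2$ ergodic arms, a rule $\pi$ and a horizon $n$ with the following property. For every $R$-capped rule $\pi'$ and every coupling of the two runs,
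\[
\frac1n\sum_{t=1}^n\PP\big((A'_t,\bar X'_t)\ne(A_t,\bar X_t)\big)\ge c\,\varphi(K/R).
\]
This holds even if $\pi'$ is excused from its opening sweep.
\end{proposition}

Lemma~\ref{lem:bridge} needs a pull to reveal the Markov state. If only a function of the state is seen, as in the extension proposed in \cite{ktmt}, then part~2 of Theorem~\ref{thm:sim} has no analogue.

\begin{proposition}\label{prop:hidden}
Let $K=2$. For every finite $R$ and every $\epsilon>0$, there are two hidden Markov laws for arm $1$ with the following properties. Each has at most four hidden states and a mixing time bounded by an absolute constant. The Kullback--Leibler rate between them under any $R$-capped rule is at most $\epsilon$ times the positive rate obtained by always pulling arm $1$.
\end{proposition}

\section{\sc Concluding Remarks and Future Directions}\label{sec:conclusion}

A cap that is a large multiple of the number of arms loses little on any restless Markov instance, and a multiple that stays bounded cannot make the loss vanish. Mixing times affect the value of $T^\star$. To any prescribed relative accuracy, however, that value is given by a finite program whose coefficients involve only the first $O(K)$ powers of the TPMs.

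Our bounds on stopping times are first-order as $\delta\downarrow0$ for a fixed instance. How small $\delta$ must be does depend on the instance. We have not optimized $C$, and the policy of Section~\ref{sec:policy} is not computationally efficient.

\textbf{Future directions:} We have not determined the order of $\mathcal L(K,R)$ when $K$ grows. It lies between constant multiples of $K/R$ and $\varphi(K/R)$. By Proposition~\ref{prop:sharp}, an upper bound of smaller order in $K/R$ alone cannot come from reproducing arbitrary rules pull by pull. It would have to use properties of optimal rules, or gather the same information by different pulls.

\appendix

\section{Proof of Lemma~\ref{lem:bridge}}

Suppose that arm $a$ is pulled in slot $t$ and was last pulled in slot $s$. The ordinary rule samples the states in slots $s+1,\dots,t-1$ from their conditional law under $P_{\theta_a}$, given the two observed endpoints. At a first pull, it samples the past from the stationary law given $X_t^a$. It does this after prescribed pulls as well, and it passes the sampled states to the first rule.

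We argue by induction on $t$. In both systems, given everything passed to the first rule so far, the continuations of the arms after their last pulls are independent chains started from the last observed states. Arms not yet pulled are stationary. The next pull and its observed state therefore have the same conditional law in both systems. By construction, so do the intermediate states. \qed

\section{Proof of Proposition~\ref{prop:game}}

The front never moves back. A greedy slot advances it by at least one, and so does not increase the backlog. Any slot increases the backlog by at most one. A zero backlog stays zero until the next outage. For an interval $J$, let $N(J)$ be the number of distinct arms outside $Z$ that are requested in $J$. We use two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If $J=[v_u,u-1]$, then from slot $u$ on, at most $N(J)$ greedy slots occur before the front leaves $J$. Indeed, each of them settles all requests in $J$ for a new arm outside $Z$.
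\item Suppose that a set of $c$ arms contains every request in $[v_u,u+c-1]$, and that $[u,u+c-1]$ has no outage. Then pulling these arms in a suitable order gives $b_{u+c}=0$. To see this, order them by their last request in $[v_u,u+c-1]$, with unrequested arms first. The $j$th arm from the end is pulled in slot $u+c-j$, and its last request is no later than that.
\end{enumerate}

\subsection{The bound for fixed $K$}

Take $Z=\emptyset$. Pull $\alpha_t$ when $b_t=0$. Otherwise perform sweeps in independent uniformly random orders, abandoning a sweep at an outage or when the backlog is zero. By (F2), each sweep that meets no outage clears the backlog with probability at least $1/K!$. Summing over the last outage $t-j$ before $t$, the probability that $t$ is not a hit is at most
\[
\varepsilon+\varepsilon\sum_{j\ge1}(1-1/K!)^{\lfloor(j-1)/K\rfloor}=\varepsilon(1+K\cdot K!)\le(K+1)!\,\varepsilon.
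\]

\subsection{The bound that is uniform in $K$}

We now use the scheduler of Section~\ref{sec:scheduler}. All implied constants are absolute.

\begin{lemma}\label{lem:small}
For every $t$, we have $\PP(b_t>5m)=O(m^{-7})$.
\end{lemma}

\begin{proof}
Put $\gamma=\rho/8$, and consider the following events.
\begin{enumerate}[label=(\alph*)]
\item $|O\cap[t-n,t-1]|\le\gamma n$ for all $n\ge1$.
\item $N([u-j,u-1])\le(1-\rho/2)j$ whenever $j<u\le t$ and $j>m+\gamma(t-u)$.
\end{enumerate}
The maximal ergodic inequality \cite[Section~6.2]{durrett} states that the running averages of a nonnegative stationary sequence with mean $\varepsilon$ ever exceed $\gamma$ with probability at most $\varepsilon/\gamma$. Thus (a) fails with probability at most $\varepsilon/\gamma=O(m^{-7})$.

For an interval of length $j$, the variable $N$ is stochastically dominated by $\mathrm{Bin}(j,1-\rho)$. By the Chernoff bound, it exceeds $(1-\rho/2)j$ with probability at most $e^{-\rho j/8}$. Each $j$ occurs in (b) with at most $2j/\gamma$ values of $u$. So (b) fails with probability at most
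\[
\frac2\gamma\sum_{j>m}je^{-\rho j/8}=O(m\rho^{-2}e^{-\rho m/8})=O(m^{-7}).
\]

Assume (a) and (b). Let $u_0$ be the last $u\le t$ with $b_u\le m+\gamma(t-u)$; it exists because $b_1=0$. Put $n=t-u_0$. We may assume $n\ge1$. No guess begins in $(u_0,t]$, so at most $m+\gamma n$ slots of $[u_0,t-1]$ are not greedy. Hence
\begin{equation}\label{eq:bt}
b_t\le2m+2\gamma n.
\end{equation}
Put $u_1=u_0+1$, and let $u_{i+1}$ be the first slot in which the front is at least $u_i$. For $u_i<t$, the intervals $J_i=[v_{u_i},u_i-1]$ are disjoint subsets of $[v_{u_0},t-1]$. Their total length is therefore at most $n+m+\gamma n$. By the choice of $u_0$, (b) applies to each $J_i$. By (F1), the interval $[u_i,u_{i+1})$ contains at most $(1-\rho/2)|J_i|$ greedy slots. Counting the slots of $[u_1,t-1]$ gives
\[
n-1\le(1-\rho/2)(n+m+\gamma n)+m+\gamma n\le(1-2\gamma)n+2m.
\]
So $2\gamma n\le2m+1$, and \eqref{eq:bt} gives $b_t\le4m+1$.
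\end{proof}

Call an index $s$ \emph{bad} if $\alpha_s,\alpha_{s+1},\dots$ contains more than $m$ distinct arms and none of the first $m+1$ of them is a phantom. This has probability at most $e^{-\rho m}=m^{-80}$. If $s$ is not bad, then every interval that starts at $s$ and contains more than $m$ distinct arms contains a phantom. Call a slot $u$ \emph{usable} if $b_u\le5m$ and no index in $[u-5m,u+L]$ is bad.

\begin{lemma}\label{lem:clear}
Condition on $Z$, $O$ and the scheduler's random choices before slot $u$. If $u$ is usable and $[u,u+L-1]$ has no outage, then $b_{u+L}=0$ with probability at least $p\coloneqq1/(4L\,m!)$.
\end{lemma}

\begin{proof}
Call a slot $t$ an \emph{opportunity} if $1\le b_t\le m$ and all requests in $[v_t,v_t+2m-1]$ belong to $\mathcal C(v_t)$. Follow the deterministic continuation in which no new guess begins. We claim that it reaches a zero backlog or an opportunity within $L-m$ slots. Suppose that the backlog stays positive.

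Any guess in progress ends within $m$ slots and leaves a backlog of at most $6m$. All later slots are greedy. If $b_t>m$, the interval $J=[v_t,t-1]$ contains a repeated arm or a phantom, so $N(J)<b_t$. By (F1), the backlog then falls within $6m$ slots. Thus it is at most $m$ after at most $30m^2$ further slots.

Now take $m$ consecutive blocks of $3m(m+1)$ indices, starting just after the front. The front passes them within $3m^2(m+1)+1$ slots. While the backlog is positive, the front skips every phantom request, and each skipped index lowers the backlog by one. So some block contains no phantom, and hence at most $m$ distinct arms.

Once an arm is requested in this block, it stays in the cache until the block ends. At most $m$ indices $s$ of the block therefore have $\alpha_s\notin\mathcal C(s)$. Split the block into $m+1$ segments of length $3m$. One segment has no such index, and the cache is constant on it. The front moves by at most $m$ in a slot, so it lands on one of the first $m$ indices of this segment. That slot is an opportunity. The claim follows, because $m+30m^2+3m^2(m+1)+1\le L-m$ for large $m$.

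With probability at least $(1-1/L)^L\ge1/4$, no new guess begins before the slot given by the claim. If that slot is an opportunity, a guess begins there with probability $1/L$. By (F2), it clears the backlog with probability at least $1/m!$.
\end{proof}

Fix $t$ and put $M=\lceil2m/p\rceil$. The window $[t-ML,t]$ contains an outage with probability at most
\[
\varepsilon(ML+1)=O(m^{-2m}m^7m!)=O(1/m).
\]
Suppose that it contains none. If $t-ML<1$, then $b_t=0$. Otherwise consider the $M$ slots $t-iL$, $1\le i\le M$. By Lemma~\ref{lem:small}, each is unusable with probability $O(m^{-7})$. By Markov's inequality, more than half are unusable with probability $O(m^{-7})$.

Given $Z$ and $O$, whether a slot is usable is determined before that slot. We may therefore apply Lemma~\ref{lem:clear} at the successive usable slots. The probability that the window has no outage, at least $M/2$ of the slots are usable, and $b_t>0$ is at most $(1-p)^{M/2}\le e^{-m}$.

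Finally, $\PP(\alpha_t\in Z)=\rho$. So slot $t$ fails to be a hit with probability at most $\rho+O(1/m)=O((\log m)/m)$. Since $m$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, this is $O(\varphi(\varepsilon))$. Using whichever of the two schedulers has the smaller bound completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:sim} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Both assertions concern only the law of the run of $\pi'$ under $\PP_\bth$. By Lemma~\ref{lem:bridge}, we may let each pull of $\pi'$ reveal the arm's whole past.

Let $\omega$ consist of the outage process and all random choices of the scheduler in Proposition~\ref{prop:game}, including $Z$. Put $\widetilde X^a=X^a$ for $a\notin Z$. For $a\in Z$, let $\widetilde X^a$ be an independent copy of $X^a$, generated by $\pi'$. Let $\alpha$ be the sequence of pulls that $\pi$ makes on $\widetilde X$, using a seed also generated by $\pi'$. The conditional law of $\widetilde X$ given $\omega$ is always the law of $X$. So $(\widetilde X,\alpha)$ is independent of $\omega$, and it yields a run of $\pi$.

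Let $\pi'$ follow the scheduler on the requests $\alpha$. This is possible because, in slot $t$, it knows $\widetilde X_s^{\alpha_s}$ for every $s<v_t$ and can compute $\alpha_1,\dots,\alpha_{v_t}$. At a hit the two runs agree. Conditioning on $(\widetilde X,\alpha)$ and applying Proposition~\ref{prop:game} proves part~1.

For part~2, fix an arm $a$ and slots $s<t\le n$. Let $E$ be the event that $s$ and $t$ are consecutive requests for $a$. Let $H$ be the event that both slots are hits. Let $\mathcal G$ be generated by $\omega$, the seed of $\pi$, and the observations of $\pi$ before slot $t$. The pulls $A'_1,\dots,A'_t$ are functions of $\omega$ and $\alpha_1,\dots,\alpha_t$. Hence these pulls and the events $E$ and $H$ are $\mathcal G$-measurable.

On $E\cap H$, the rule $\pi'$ pulls $a$ within $[s,t]$ at $\mathcal G$-measurable times $s=s_0<\dots<s_r=t$. Since $\pi$ does not observe $a$ between $s$ and $t$, the path $(X_u^a)_{s\le u\le t}$ is, given $\mathcal G$, a chain with TPM $P_{\theta_a}$ started from $X_s^a$. By the chain rule,
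\[
\EE\Big[\sum_{j=1}^rD_a^\bla(s_j-s_{j-1},X^a_{s_{j-1}})\ \Big|\ \mathcal G\Big]
\]
is the divergence between the laws of $(X^a_{s_1},\dots,X^a_{s_r})$ under $P_{\theta_a}$ and $P_{\lambda_a}$, both started from $X_s^a$. Keeping only the last coordinate shows that it is at least $D_a^\bla(t-s,\widetilde X_s^a)$.

Different triples $(a,s,t)$ account for different pulls of $\pi'$, and its remaining pulls contribute nonnegative terms. Since $\PP(H\mid\widetilde X,\alpha)\ge1-2\Psi$,
\[
I_n^{\pi'}(\bla)\ge\sum_{a,s,t}\EE\big[\mathbf 1_{E\cap H}\,D_a^\bla(t-s,\widetilde X_s^a)\big]\ge(1-2\Psi)\,I_n^\pi(\bla).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be uniform modulo $R$, and prescribe arm $a$ in the slots $t\equiv U+a\pmod R$. This is an outage process of density $K/R$. Given any rule $\pi$, take $\pi'$ from Theorem~\ref{thm:sim}. Precede it by a sweep that lists the arms in the order of their first prescribed pulls, and ignore the observations of this sweep. The $j$th arm is pulled in slot $j$ and again by slot $R+j$. The resulting rule $\pi''$ is therefore $R$-capped. By stationarity,
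\[
I_{n+K}^{\pi''}(\bla)\ge I_n^{\pi'}(\bla)\ge(1-2\Psi(K/R,K))\,I_n^\pi(\bla)\qquad\text{for all }n,\bla.
\]
This gives the first inequality of \eqref{eq:main}, and the second is immediate. The lower bound on $\mathcal L$ is Proposition~\ref{prop:loss}.
\end{proof}

\section{Proof of Proposition~\ref{prop:loss}}

In this family, $P_\theta(i\mid i)=e^{i\theta}/(4r(\theta))$, where $r(\theta)$ is the Perron root of the tilted generator. It is analytic and even, with $r(0)=1$. The second eigenvalue and the mean of $P_\theta$ are
\[
\zeta(\theta)=\frac{\cosh\theta}{2r(\theta)}-1,\qquad \eta_\theta=\frac{\sinh\theta}{2r(\theta)(1-\zeta(\theta))}.
\]
Thus $\zeta(0)=-1/2$, $\zeta'(0)=0$, and $\eta_\theta$ has derivative $1/3$ at $0$. The law $P_\theta^d(\cdot\mid i)$ has mean $M(\theta)=\eta_\theta+(i-\eta_\theta)\zeta(\theta)^d$. Its Fisher information at $0$ is
\[
\frac{M'(0)^2}{1-M(0)^2}=\frac{J_d}9,\qquad J_d\coloneqq\frac{1-(-1/2)^d}{1+(-1/2)^d}.
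\]
Here $J_1=3$, and $3/5\le J_d\le9/7$ for $d\ge2$. Near $0$ we have $|M|\le3/4$, and the first two derivatives of $M$ are bounded uniformly in $d$. Hence, as $c\downarrow0$, uniformly in $d,i,\bth,\bla$,
\begin{equation}\label{eq:local}
D_a^\bla(d,i)=(1+o(1))\,J_d\,(\theta_a-\lambda_a)^2/18.
\end{equation}

Take an $R$-capped rule and a horizon $n$. Let $nw_a$ be the expected sum of $J_d/3$ over its pulls of arm $a$ after the first, and put $W=\sum_aw_a$. Any $R$ consecutive slots contain at least $K-1$ changes of arm, and a pull that changes the arm contributes at most $3/7$. Thus
\[
W\le1-\frac47\cdot\frac{K-1}{R-1}+O(1/n)\le1-\frac{2K}{7R}+O(1/n).
\]
Compare this with the uncapped rule that pulls each arm $a$ for $\lfloor nw_a/W\rfloor$ consecutive slots. By \eqref{eq:local}, against every $\bla$, the capped rule gathers at most $(1+o(1))W$ times the information of this rule, plus $O(1)$. Therefore $T_R^\star\le(1+o(1))(1-2K/(7R))T^\star$. Since $2/7>1/4$, the claim holds for small $c$. \qed

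\section{Proofs of Propositions~\ref{prop:lower} and~\ref{prop:upper}}\label{app:operational}

\subsection{Three preliminary facts}

\textbf{Pauses respect the cap.} The delays are distinct, so if all are at most $R$, the $j$th largest is at most $R-j+1$. A sweep in decreasing order of delay therefore respects the cap. A sweep that follows another sweep creates no delay above $2K-1$. Hence capped rules separated by pauses form a capped rule when $R\ge2K$.

\textbf{The rates are positive and finite.} After an opening sweep, pull each arm twice in turn, in the same cyclic order. This rule is $2K$-capped, and it observes one-step transitions from every state of every arm at a positive rate. Any $\bla\in\Alt(\bth)$ moves some mean by at least half the gap between the two best arms. The stationary law is continuous at an ergodic TPM, so some row of some $P_{\lambda_a}$ is bounded away from that of $P_{\theta_a}$. Pinsker's inequality gives $T_R^\star>0$. For a fixed alternative, the common support gives $D_a^\bla(d,i)=O(d)$, so $T^\star<\infty$.

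\textbf{Finitely many alternatives suffice.} For every $\epsilon>0$ there is a finite set $F_\epsilon\subset\Alt(\bth)$ with the following property. Each $\bla\in\Alt(\bth)$ has some $\bla'\in F_\epsilon$ such that, for plans of any length $n$ and all rules $\pi$,
\begin{equation}\label{eq:dom}
g_\bla\le e^{\epsilon n}g_{\bla'},\qquad I_n^\pi(\bla)\ge I_n^\pi(\bla')-\epsilon n.
\end{equation}
To see this, map $\bla$ to the vector of integers $\lfloor(K/\epsilon)\log(1/P_{\lambda_a}(j\mid i))\rfloor$, indexed by the arms and the common support. By Dickson's lemma \cite{dickson}, a set of nonnegative integer vectors of fixed dimension has finitely many coordinatewise minimal elements. Choose one preimage of each. Every $\bla$ then has a chosen $\bla'$ with $P_{\lambda_a}\le e^{\epsilon/K}P_{\lambda'_a}$ entrywise for all $a$. The delays in a plan sum to at most $Kn$, which gives the first inequality. The second follows because $I_n^\pi(\bla)=\EE_\bth\log(g_\bth/g_\bla)$.

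\subsection{Proof of Proposition~\ref{prop:lower}}

Fix $\epsilon\in(0,1/2)$. Choose $r$ so that, under $\bth$ and each $\bla\in F_\epsilon$, the joint state after a pause of order $r$ has conditional law at most $1+\epsilon$ times its stationary law, given everything before the pause. Let $\delta<\epsilon/4$, and take a policy in $\Pi_R(\delta)$ with $\bar\tau=\EE_\bth\tau<\infty$. Choose $N$ with $\PP_\bth(\tau>N)\le\delta$.

Let $\pi$ be the capped rule that repeats the following \emph{round}: pause, then run a fresh copy of the policy for at most $N$ slots. A round succeeds if the copy recommends $a^\star$. Given the earlier rounds, under $\bth$ a round has expected length at most $rK+(1+\epsilon)\bar\tau$, and it fails with probability at most $3\delta<\epsilon$. Under $\bla\in F_\epsilon$, it succeeds with probability at most $2\delta$.

Put $j=\lfloor n/((1+2\epsilon)(\bar\tau+rK))\rfloor$. Let $E_n$ be the event that the first $j$ rounds end by slot $n$ and at least $(1-\epsilon)j$ of them succeed. Azuma's inequality gives $\PP_\bth(E_n)\to1$. A union bound gives $\PP_\bla(E_n)\le2^j(2\delta)^{(1-\epsilon)j}$ for $\bla\in F_\epsilon$.

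The divergence between the laws of the seed and the first $n$ observations is $I_n^\pi(\bla)+O(1)$, where the last term comes from the first pulls. By data processing, it is at least $\PP_\bth(E_n)\log(1/\PP_\bla(E_n))-\log2$. Use \eqref{eq:dom} and let $n\to\infty$ to obtain
\[
T_R^\star(\bth)+\epsilon\ge\frac{(1-\epsilon)\log(1/(2\delta))-\log2}{(1+2\epsilon)(\bar\tau+rK)}.
\]
Since $r$ does not depend on $\delta$ or on the policy, we can let $\delta\downarrow0$ and then $\epsilon\downarrow0$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\textbf{Error probability.} Under $\bla$, given the past and the plan $\sigma$, a trial has outcome $x$ with probability at most $g_\bla(\sigma,x)$. Hence $e^{s_\bla}$ has conditional mean at most $\sum_xq_\sigma(x)=1$. The product of these terms over the scored trials is a nonnegative supermartingale. An error under $\bla$ requires it to reach $1/\delta$, which has probability at most $\delta$.

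\textbf{The value of a long plan.} Let $p_\sigma$ be the law of the outcome of $\sigma$ under $\PP_\bth$, and put
\[
G(w,\bla)=\sum_{\sigma,x}w(\sigma)p_\sigma(x)\log\frac{p_\sigma(x)}{\max\{g_\bla(\sigma,x),2^{-\ell^2}\}}.
\]
The probability $p_\sigma(x)$ equals $g_\bth(\sigma,x)$ times the stationary probabilities of the first observations. So $G(w,\bth)\le0$. If $\bla\in F_\epsilon$ and $p_\sigma(x)>0$, the common support gives $g_\bla(\sigma,x)\ge\beta^{K\ell}$ for a fixed $\beta>0$. For large $\ell$ the truncation is then inactive, and $G(w,\bla)\ge I_\ell^w(\bla)-K\log|\cS|$. Fix $0<T<T'<T_R^\star(\bth)$. Applying \eqref{eq:dom} with a small enough $\epsilon$, we get, for all large $\ell$,
\begin{equation}\label{eq:G}
\sup_w\inf_{\bla\in\Alt(\bth)}G(w,\bla)\ge T'\ell.
\end{equation}

\textbf{One epoch.} Condition on the epochs before $k$. As $k\to\infty$, we have $\ell\to\infty$ and $\ell=O(\log k)$, and epoch $k$ has length $n_k=(1+o(1))\ell k^2$. The chains mix geometrically. So for large $k$, given everything before its pause, the outcome of a trial of $\sigma$ has a law within $\ell^{-2}$ of $p_\sigma$ in $1$-norm. Let $\xi=\max_\sigma\|\widehat p_\sigma-p_\sigma\|_1$. Bounding the martingale part of each empirical frequency by its standard deviation gives
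\[
\EE\,\xi\le\ell^{-2}+|\mathcal P_\ell||\cS|^\ell/\sqrt k\le2\ell^{-2}.
\]
Hence $\xi\le\ell^{-3/2}$, except with probability at most $2\ell^{-1/2}$.

Work on this event, and write $\mathsf H$ for entropy. The sum $\sum_x\widehat p_\sigma(x)\log q_\sigma(x)$ lies within $\log2$ of $-\mathsf H(\widehat p_\sigma)$. A maximal coupling and Fano's inequality give $|\mathsf H(\widehat p_\sigma)-\mathsf H(p_\sigma)|\le\xi\ell\log|\cS|+\log2$. The logarithm of the truncated denominator is $O(\ell^2)$. Therefore $|\widehat G-G|=O(\sqrt\ell)$, uniformly in $w$ and $\bla$.

For $a\ne a^\star$ we have $\bth\in\Alt(a)$, so the objective in step~2 is at most $O(\sqrt\ell)$. By \eqref{eq:G}, step~2 selects $a^\star$, together with a $w$ such that $\widehat G(w,\bla)\ge T'\ell-O(\sqrt\ell)$ on $\Alt(\bth)$. The conditional mean of each score in step~3 is within $O(\sqrt\ell)$ of $\widehat G(w,\bla)$. Off the event, every score is still at least $-\log(2|\cS|^\ell)$. Thus, for all large $k$ and all $\bla\in\Alt(\bth)$,
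\[
\EE_\bth[S_k(\bla)\mid\text{earlier epochs}]\ge Tn_k.
\]

\textbf{The stopping time.} Put $t_j=\sum_{k\le j}n_k$. Then $t_j\ge j^3/3$ and $t_{j+1}/t_j\to1$. Also $|S_k(\bla)|=O(k^2\log^2(k+1))$. Fix $\epsilon<T/2$. For all large $j$, Azuma's inequality gives
\[
\PP_\bth\Big(\min_{\bla\in F_\epsilon}\sum_{k\le j}S_k(\bla)<(T-\epsilon)t_j\Big)\le e^{-\sqrt j}.
\]
By \eqref{eq:dom}, passing from $F_\epsilon$ to $\Alt(\bth)$ lowers the minimum by at most $\epsilon t_j$. So $\PP_\bth(\tau_R>t_j)\le e^{-\sqrt j}$ for all large $j$ with $(T-2\epsilon)t_j\ge\log(1/\delta)$. Since $\sum_jn_{j+1}e^{-\sqrt j}<\infty$, the mean of $\tau_R$ is finite and at most $(1+o(1))\log(1/\delta)/(T-2\epsilon)$. Let $\epsilon\downarrow0$ and $T\uparrow T_R^\star(\bth)$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

\textbf{Construction.} Let $h$ be the least positive integer with $h^h\ge4h^2R$. Put
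\[
m=2h,\qquad K=m^2,\qquad E=KR,\qquad n=2E\binom Km.
\]
Then $m$ has order $\log R/\log\log R$. So $K\le(\log R)^2$ for large $R$, and $(\log m)/m$ has order $\varphi(K/R)$.

In slot $s$, arm $a$ draws an independent uniform vector $\xi_s^a=(\xi_s^a(t))_{t\le n}\in\mathbb Z_h^n$. Its state is the list of its last $n$ vectors. This chain is finite and ergodic. A pull in slot $t\le n$ reveals $\xi_1^a,\dots,\xi_t^a$.

The rule $\pi$ divides the first half of the horizon into epochs of length $E$, one for each set $H$ of $m$ arms. An epoch begins with the least arm of $H$. In each later slot $t$, the rule lists the $h$ least arms of $H$ that it has not pulled in the previous $h$ slots of the epoch. It pulls the one with index
\begin{equation}\label{eq:hash}
\sum_s\xi_s^{A_s}(t)\pmod h,
\end{equation}
where $s$ ranges over the earlier slots of the epoch. In the second half of the horizon, $\pi$ is a round robin over all $K$ arms.

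\textbf{A capped rule cannot keep up.} Let $\alpha$ be the sequence of pulls that $\pi$ would make on the chains sampled by $\pi'$. Fix an epoch. Call its slot $t$ \emph{clear} if, for every earlier slot $s$ of the epoch, $\pi'$ pulled $\alpha_s$ at some time in $[s,t-1]$.

Condition on the seed of $\pi'$, its observations before $t$, and all coordinates $\xi_s^a(t')$ with $t'<t$. This determines $A'_t$, the sequence $\alpha$ before $t$, and whether $t$ is clear. If $t$ is not clear, some summand in \eqref{eq:hash} is still uniform and independent of the others. So $A'_t=\alpha_t$ with conditional probability at most $1/h$.

If $t$ and $t+1$ lie in the epoch and $t+1$ is clear, then $A'_t=\alpha_t\in H$. The cap therefore limits a run of clear slots to length $R$. Suppose that a run other than the first begins at $t$, and let $t_0$ be the preceding clear slot. Then $A'_{t_0}\ne\alpha_{t_0}$. Any $h$ consecutive terms of $\alpha$ in the epoch are distinct. Since $t$ is clear, backward induction gives $A'_s=\alpha_s$ for all $s\in[t-h,t-1]$ in the epoch. Thus $t_0<t-h$, and these are $h$ matches in slots that are not clear. This has probability at most $h^{-h}$.

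The expected number of clear slots is thus at most $R(1+Eh^{-h})\le2R$. The expected number of matches in the epoch is at most $2R+E/h\le4E/m$. Let $W$ be the fraction of epochs in which $A'$ matches $\alpha$ in at least half of the slots. By Markov's inequality, $\EE W\le8/m$.

\textbf{An arbitrary coupling.} Extend the coupling of the runs to the two underlying families of vectors. Let $U$ be the set of arms on which the runs never agree in the second half. For every arm outside $U$, the two families coincide throughout the first half. Put $\rho=(\log m)/(8m)$.

If $|U|\ge\rho K$, the round robin alone makes the runs disagree in a fraction at least $\rho/2$ of all slots. Otherwise the fraction of sets $H$ that avoid $U$ is at least
\[
(1-2\rho)^m\ge e^{-4\rho m}=m^{-1/2}.
\]
In these epochs the pulls of $\pi$ equal $\alpha$. So the runs disagree in a fraction at least $(m^{-1/2}-W)/4$ of all slots. For large $m$, the fraction is at least $\rho/2-W/4$ in both cases. Its mean is at least $(\log m)/(16m)-2/m$, which proves the claim. \qed

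\section{Proof of Proposition~\ref{prop:hidden}}

Arm $2$ has the same law under both hypotheses. Under the first, arm $1$ emits independent $\mathrm{Ber}(p)$ bits. Under the second, it has hidden states $F,G,C_0,C_1$, which emit $0,\bot,0,1$, respectively. For $0<\gamma\le1/4$, its TPM in this order of states is
\[
\begin{pmatrix}
1/2&1/2&0&0\\
1/4&1/4&1/4&1/4\\
1/2-\gamma&1/2-\gamma&\gamma&\gamma\\
1/2-\gamma&1/2-\gamma&\gamma&\gamma
\end{pmatrix}.
\]
Every entry of the first column is at least $1/4$, so the mixing time is bounded. We take divergences from the first law to the second.

Suppose that arm $1$ is always pulled. The symbol $\bot$ is never seen, and $\{C_0,C_1\}$ can be entered only from $G$. So every compatible hidden path stays in $\{C_0,C_1\}$ until the last observed $1$, whose expected position is at least $n-1/p$. The first law has entropy at most $\log2$ per slot. The divergence rate is therefore at least $\log(1/\gamma)-\log2$.

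Under an $R$-capped rule, each run of pulls of arm $1$ is shorter than $R$. Form a compatible hidden path as follows. Use $G$ when arm $1$ is not observed, $F$ throughout a run with no $1$, and $C_0,C_1$ throughout any other run. The expected number of slots of the last kind is at most $Rpn$. All transitions of the path outside these runs have probability at least $1/4$. The divergence rate is therefore at most $\log4+Rp\log(1/\gamma)$.

Take $p=\min\{\epsilon,1\}/(2R)$, and then take $\gamma$ small. \qed

\end{document}
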